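\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,esint}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\RHO}{\varrho}
\newcommand{\ID}{\mathrm{id}}
\newcommand{\WAS}{\mathrm{W}}
\newcommand{\MON}{\Gamma_{\mathrm{mon}}}
\newcommand{\SYM}{\mathrm{sym}}
\newcommand{\KK}{\mathcal{K}}
\DeclareMathOperator{\SPT}{spt}
\DeclareMathOperator{\CURL}{curl}
\DeclareMathOperator{\DOM}{dom}
\DeclareMathOperator{\COF}{cof}
\DeclareMathOperator{\TR}{tr}
\DeclareMathOperator{\DIAM}{diam}
\renewcommand{\labelenumi}{(\roman{enumi})}
\numberwithin{equation}{section}

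\title[Monotone Transport Plans and Their Curl]{Characterization of monotone transport plans in $\R^2\times\R^2$ with first projection uniform on a convex domain.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 47H05, 35J96}
\keywords{Monotone transport plans, prescribed curl, Brenier's theorem, Monge--Amp\`ere equation.}

\begin{document}

\begin{abstract}
Let $\RHO$ be the uniform measure on a bounded convex planar domain. We show that the monotone plans with first marginal $\RHO$ and finite second moment correspond homeomorphically to pairs $(\nu,\zeta)$. Here $\nu$ is the second marginal, and $\zeta$, a multiple of the curl of the inverse map, is an arbitrary function with $\zeta^2\,dy\le\nu$. Optimal plans are the case $\zeta=0$. If $\RHO$ has any positive density on such a domain, then all monotone plans from $\RHO$ to $\nu$ are optimal exactly when $\nu$ is singular. In dimension three and higher, by contrast, all of them are optimal for a Baire generic integrable target density on a bounded convex domain.
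\end{abstract}

\maketitle

\section{Introduction.}

Optimal transport provides coordinates on the Wasserstein space $\SP_2(\R^d)$. If $\RHO\in\SP_2(\R^d)$ is absolutely continuous, then by Brenier's theorem \cite{Bre,McC95} the map
\begin{equation}\label{E:brenier}
\big\{\text{optimal plans with first marginal }\RHO\big\}\longrightarrow\SP_2(\R^d),\qquad\gamma\longmapsto\pi^2\#\gamma,
\end{equation}
is a bijection. Optimal plans are induced by gradients, however, and so they carry no vorticity. In their time discretization of the compressible Euler equations, Cavalletti, Sedjro and Westdickenberg \cite{CSW} take as configuration space the larger cone
\begin{equation}\label{E:cone}
C_\RHO:=\big\{\gamma\in\SP_2(\R^{2d})\colon\pi^1\#\gamma=\RHO,\ \SPT\gamma\text{ is monotone}\big\}.
\end{equation}

For $d=1$ monotone and optimal plans are the same, so \eqref{E:brenier} describes $C_\RHO$. Its tangent cone was determined in this case by Sedjro and Westdickenberg \cite{SW}, and Aussedat \cite{Aus} has extended that description to the tangent cone of \emph{optimal} plans in every dimension. For $d\ge2$ two more basic questions arise about the cone $C_\RHO$ itself. What replaces the bijection \eqref{E:brenier}? And for which marginals is there a monotone plan that is not optimal?

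Two extreme cases are known. If the densities are smooth and positive and the optimal map has a smooth, uniformly convex potential, one can compose this map with a measure preserving diffeomorphism close to the identity and keep it monotone. On the other hand, Saks and Yu \cite{SY} proved that a monotone map with finitely many values on a convex set is cyclically monotone; see also \cite{AK,KL}. For smooth maps with fixed boundary values, the question whether Jacobian and curl determine the map was raised in \cite{ZCCL}. The Dirichlet problem for Monge--Amp\`ere type equations with a small antisymmetric term is treated in \cite{NC}. We know of no earlier answer to either question for general marginals.

In this paper we answer both questions in the plane, for first marginals that live on a convex domain. The gradient of a monotone map $u$ of the plane satisfies $|\CURL u|\le2\sqrt{\det\nabla u}$. We call the ratio of $\CURL u$ to the right-hand side the \emph{twist}. We show that between any two probability measures the twist can be prescribed as an arbitrary function of either variable, with values in $[-1,1]$, on the part of the plan that moves absolutely continuous mass to absolutely continuous mass. If $\RHO$ is uniform on a bounded convex domain, this yields a homeomorphism
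\begin{equation}\label{E:intro}
C_\RHO\ \cong\ \big\{(\nu,\zeta)\in\SP_2(\R^2)\times L^2(\R^2)\colon\zeta^2\,dy\le\nu\big\},
\end{equation}
and \eqref{E:brenier} is the slice $\zeta=0$. As a special case, every function bounded by $2$ on such a domain is the curl of exactly one area preserving monotone map of the domain to itself.

If $\RHO$ has any positive density on a convex planar domain, it follows that all monotone plans from $\RHO$ to $\nu$ are optimal if and only if $\nu$ is singular. This is special to the plane. For $d\ge3$, a positive density $\RHO$ on a bounded convex domain, and a Baire generic integrable density $\nu$ on another such domain, we prove that the optimal plan is the only monotone one.

Uniqueness rests on an elementary comparison inequality, valid in every dimension. It plays the role that Aleksandrov's lemma has in \cite{McC95}. For existence we observe that prescribing Jacobian and curl is a complex Monge--Amp\`ere equation for a Hermitian metric which need not be K\"ahler. That equation was solved by Cherrier \cite{Che} in complex dimension two, and by Tosatti and Weinkove \cite{TW} in general. We find the required background metric by a real version of the duality arguments of Buchdahl \cite{Buc} and Lamari \cite{Lam}.

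Section \ref{S:notation} fixes notation and lists the results that we quote. In Section \ref{S:prel} we define the twist and state the two main theorems. Uniqueness is proved in Section \ref{S:unique} and existence in Section \ref{S:exist}. Section \ref{S:rigid} treats marginals that force optimality, and Section \ref{S:char} completes the proofs.

\section{Notation and Definitions.}\label{S:notation}

\begin{itemize}
\item $\SP(\R^d)$ denotes the Borel probability measures, and $\SP_2(\R^d)$ those with finite second moment, with the Wasserstein distance $\WAS_2$. The push-forward is written $\#$, and $|E|$ is the Lebesgue measure of $E$. Unless another measure is named, ``a.e.'', ``null'' and ``singular'' refer to Lebesgue measure.
\item A \emph{convex domain} is a nonempty convex open set $\Omega$. A measure \emph{has a positive density on} $\Omega$ if it equals $f\,dx$ with $f>0$ a.e.\ in $\Omega$ and $f=0$ outside.
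\item A set $A\subset\R^d\times\R^d$ is \emph{monotone} if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in A$. We write $A(x)=\{y\colon(x,y)\in A\}$ and $\DOM A=\{x\colon A(x)\neq\emptyset\}$. The interior of $\DOM A$ is $\Omega_A$, and $A^{-1}$ is obtained by exchanging the two variables.
\item $\MON(\mu,\nu)$ is the set of plans with marginals $\mu,\nu$ and monotone support. \emph{Optimal} refers to the cost $|x-y|^2$. If $\mu,\nu\in\SP_2(\R^d)$ and $\mu$ is absolutely continuous, there is exactly one optimal plan, and it is the only plan induced by the gradient of a convex function \cite{Bre,McC95}.
\item For a vector field $u$ we set $\CURL_{ij}u=\partial_iu_j-\partial_ju_i$, and $\CURL u$ is the collection of these entries. For $d=2$ we identify $\CURL u$ with $\CURL_{12}u$.
\item $M^\SYM$ is the symmetric part of a matrix $M$. For $2\times2$ matrices,
\begin{equation}\label{E:det}
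\det M=\det M^\SYM+\tfrac14(M_{21}-M_{12})^2.
\end{equation}
\end{itemize}

\begin{definition}[Maps of a monotone set]
If $A$ is maximal monotone, $u$ always denotes a Borel selection of $A$ on $\Omega_A$, and $v$ a Borel selection of $A^{-1}$ on $\Omega_{A^{-1}}$. Indices on $A$ carry over to $u$ and $v$. We call $A$ \emph{differentiable} at $x\in\Omega_A$ if $A(x)=\{u(x)\}$ and there is a matrix $\nabla u(x)$ with
$$
\sup_{y'\in A(x')}|y'-u(x)-\nabla u(x)(x'-x)|=o(|x'-x|)\qquad\text{as }x'\to x.
$$
In that case $\nabla u(x)^\SYM\ge0$, and hence $\det\nabla u(x)\ge0$. The Borel set of differentiability points with $\det\nabla u>0$ is denoted by $\Sigma_A$.
\end{definition}

The following facts are standard; see \cite{AA}, \cite[Chapter II]{Brz} and \cite[Chapter 12]{RW}. The differentiability is due to Mignot \cite{Mig}.

\begin{theorem}\label{T:facts}
\begin{enumerate}
\item If $K\subset\R^d$ is closed and convex, every nonempty monotone subset of $K\times\R^d$ lies in a maximal monotone set $A\subset K\times\R^d$. If $K$ is bounded, then $\DOM A^{-1}=\R^d$.
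\item A maximal monotone set $A$ is closed, has convex values, and is locally bounded on $\Omega_A$. The closure of $\DOM A$ is convex and has interior $\Omega_A$.
\item A maximal monotone set $A$ is differentiable a.e.\ in $\DOM A$. Moreover $u\in BV_{\mathrm{loc}}(\Omega_A)$, and $\nabla u$ is the absolutely continuous part of its derivative.
\item Any sequence of maximal monotone sets $A_n$ meeting a fixed compact set has a subsequence that converges in the sense of Kuratowski to a maximal monotone set $A$. If $A_n\to A$ and $K\subset\Omega_A$ is compact, then for large $n$ we have $K\subset\Omega_{A_n}$, and the sets $A_n(K)$ are uniformly bounded. Consequently $u_n\to u$ uniformly on $K$ if $A$ is single-valued on $K$.
\end{enumerate}
\end{theorem}

We note three consequences. First, if $A_n\to A$, $\SPT\gamma_n\subset A_n$ and $\gamma_n\to\gamma$ narrowly, then $\SPT\gamma\subset A$. Second, for bounded convex domains $\Omega,\Omega'$ the set
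$$
\KK(\Omega,\Omega'):=\big\{u\colon\Omega\to\overline{\Omega'}\ \text{ monotone outside a null set}\big\}
$$
is convex and compact in $L^1(\Omega)$. Third, if $\RHO$ is absolutely continuous, every $\gamma\in C_\RHO$ has the form $(\ID,u)\#\RHO$. The distance $\WAS_\RHO$ used in \cite{SW} is then the $L^2(\RHO)$ distance between the maps.

The one deep result that we quote is the following.

\begin{theorem}[\cite{Che}, {\cite[Corollary 1]{TW}}]\label{T:TW}
Let $(h_{j\bar k})$ be a smooth Hermitian metric on a compact connected complex surface, and let $F$ be a smooth real function. There is exactly one pair consisting of a number $b$ and a smooth real function $\phi$ such that
$$
(h_{j\bar k}+\phi_{j\bar k})>0,\qquad\det(h_{j\bar k}+\phi_{j\bar k})=e^{F+b}\det(h_{j\bar k}),\qquad\sup\phi=0.
$$
\end{theorem}

\section{Preliminary.}\label{S:prel}

We begin with three elementary properties of a maximal monotone set $A\subset\R^d\times\R^d$, where $d\ge2$.

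\begin{lemma}\label{L:curl}
The distribution $\CURL u$ belongs to $L^2_{\mathrm{loc}}(\Omega_A)$ and is given a.e.\ by the pointwise gradient. If $A_n\to A$, then $\CURL u_n\rightharpoonup\CURL u$ weakly in $L^2(K)$ for every compact $K\subset\Omega_A$.
\end{lemma}

\begin{proof}
Let $B\Subset\Omega_A$ be a ball of radius $r$, and let $u^\varepsilon$ be a mollification of $u$ plus $\varepsilon\,\ID$. On each section of $B$ by a plane parallel to $e_i$ and $e_j$, the planar map $(u^\varepsilon_i,u^\varepsilon_j)$ is strictly monotone, hence injective. Its Jacobian therefore has integral at most $\pi\sup_B|u^\varepsilon|^2$. By \eqref{E:det} and Fubini's theorem,
$$
\int_B(\CURL_{ij}u^\varepsilon)^2\,dx\le4\pi(2r)^{d-2}\sup_B|u^\varepsilon|^2.
$$
Letting $\varepsilon\to0$ bounds $\CURL u$ in $L^2(B)$ in terms of the supremum of $|u|$ near $\overline B$. Both claims now follow from Theorem \ref{T:facts}(iii) and (iv).
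\end{proof}

\begin{lemma}\label{L:null}
Let $(x,y)$ and $(x+e,y+b)$ lie in $A$, with $\langle e,b\rangle=0$. Suppose that $A$ is differentiable at $x$ or at $x+e$, with gradient $M$. Then $Me=b$ and $M^Te=-b$. If $d=2$ and $b\ne0$, then $\det M>0$.
\end{lemma}

\begin{proof}
For $(x',y')\in A$, the function $s\mapsto\langle x+se-x',y+sb-y'\rangle$ is affine, and it is nonnegative at $s=0$ and $s=1$. By maximality $(x+se,y+sb)\in A$ for $0\le s\le1$, which gives $Me=b$. Since $M^\SYM\ge0$ and $\langle Me,e\rangle=0$, we have $M^\SYM e=0$, so $M^Te=-b$. If $b\ne0$, then $M$ is not symmetric, and we apply \eqref{E:det}.
\end{proof}

Let $\gamma\in\MON(\mu,\nu)$, and write the Lebesgue decompositions as
$$
\mu=f\,dx+\mu^s,\qquad\nu=g\,dy+\nu^s.
$$
Choose Borel sets $X,Y$ with null complements such that $\mu^s(X)=\nu^s(Y)=0$. The \emph{regular part} $\gamma^r$ is the restriction of $\gamma$ to $X\times Y$. It does not depend on the choice of $X$ and $Y$. The next lemma extends the Jacobian equation of \cite{McC97} to monotone plans.

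\begin{lemma}\label{L:jac}
The map $u$ is injective on $\Sigma_A$, and a Borel set $E\subset\Sigma_A$ is null if and only if $u(E)$ is null. If $\SPT\gamma\subset A$, then
\begin{equation}\label{E:jac}
f=g(u)\det\nabla u\quad\text{a.e.\ in }\Sigma_A,\qquad\gamma^r=(\ID,u)\#(f1_{\Sigma_A}dx),
\end{equation}
and $\nabla v(y)=\nabla u(x)^{-1}$ for $\gamma^r$-a.e.\ $(x,y)$.
\end{lemma}

\begin{proof}
A point $x\in\Sigma_A$ is isolated in the convex set $A^{-1}(u(x))$, so $A^{-1}(u(x))=\{x\}$. This gives injectivity, and also $\mu(E)=\nu(u(E))$ for Borel sets $E\subset\Sigma_A$. The set $\Sigma_A$ is a countable union of Borel sets on which $u$ is Lipschitz. Hence $|u(E)|=\int_E\det\nabla u\,dx$ by the area formula \cite[3.1.8, 3.2.3]{Fed}, which proves the claim on null sets. For $E\subset\Sigma_A\cap X\cap u^{-1}(Y)$ we obtain
$$
\int_Ef\,dx=\int_{u(E)}g\,dy=\int_Eg(u)\det\nabla u\,dx.
$$
This is the first identity in \eqref{E:jac}.

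Both marginals of $\gamma^r$ are absolutely continuous. So for $\gamma^r$-a.e.\ $(x,y)$, the set $A$ is differentiable at $x$ and $A^{-1}$ is differentiable at $y$. The chain rule gives $\nabla v(y)\nabla u(x)=I$, and in particular $x\in\Sigma_A$. Conversely, the restriction of $\gamma$ to $(X\cap\Sigma_A)\times\R^d$ equals $(\ID,u)\#(f1_{\Sigma_A}dx)$. It is concentrated on $X\times Y$, because $\Sigma_A\setminus u^{-1}(Y)$ is null.
\end{proof}

\begin{definition}[Twist]
Let $d=2$, let $\gamma\in\MON(\mu,\nu)$, and let $A\supset\SPT\gamma$ be maximal monotone. The \emph{twist} of $\gamma$ is
\begin{equation}\label{E:twist}
\tau_\gamma(x,y):=\frac{\CURL u(x)}{2\sqrt{\det\nabla u(x)}}=-\frac{\CURL v(y)}{2\sqrt{\det\nabla v(y)}}\qquad\text{for $\gamma^r$-a.e.\ }(x,y).
\end{equation}
If $\mu$ is absolutely continuous, then $\gamma^r=(v,\ID)\#(g\,dy)$. In this case we set
$$
\zeta_\gamma(y):=\tau_\gamma(v(y),y)\sqrt{g(y)},\qquad\text{with $\zeta_\gamma=0$ where $g=0$.}
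$$
\end{definition}

The twist does not depend on $A$: the maps of two extensions agree a.e.\ on $\{f>0\}$, and therefore so do their gradients. By \eqref{E:det} we have $|\tau_\gamma|\le1$. Hence for absolutely continuous $\RHO$ and $\gamma\in C_\RHO$, the pair $(\pi^2\#\gamma,\zeta_\gamma)$ lies in the convex set
$$
\mathscr D:=\big\{(\nu,\zeta)\in\SP_2(\R^2)\times L^2(\R^2)\colon\zeta^2\,dy\le\nu\big\}.
$$
We give $\mathscr D$ the product of the $\WAS_2$ topology and the weak topology of $L^2$. It is metrizable, since $\|\zeta\|_{L^2}\le1$. We can now state our main result.

\begin{theorem}\label{T:main}
Let $d=2$.
\begin{enumerate}
\item Let $\mu,\nu\in\SP(\R^2)$, and let $\alpha,\beta\colon\R^2\to[-1,1]$ be Borel functions. Then there is $\gamma\in\MON(\mu,\nu)$ with $\tau_\gamma(x,y)=\alpha(x)\beta(y)$ for $\gamma^r$-a.e.\ $(x,y)$.
\item Let $\RHO$ be the uniform probability measure on a bounded convex domain. Then
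$$
(C_\RHO,\WAS_\RHO)\longrightarrow\mathscr D,\qquad\gamma\longmapsto(\pi^2\#\gamma,\zeta_\gamma),
$$
is a homeomorphism. A plan $\gamma\in C_\RHO$ is optimal if and only if $\zeta_\gamma=0$.
\item Let $\RHO\in\SP(\R^2)$ have a positive density $f$ on a convex domain $\Omega$, and let $\nu\in\SP(\R^2)$ have a density $g\le\Lambda$. For every Borel function $\omega$ with $\omega^2\le f/\Lambda$ there is, up to null sets, exactly one monotone map $u$ on $\Omega$ with
$$
u\#\RHO=\nu\qquad\text{and}\qquad\CURL u=2\omega.
$$
If $g$ takes only the values $0$ and $\Lambda$, then every monotone map with $u\#\RHO=\nu$ arises in this way.
\end{enumerate}
\end{theorem}

Our second theorem compares monotone plans with optimal ones. A Borel set $N\subset\R^d$ is \emph{purely $2$-unrectifiable} if it meets every Lipschitz image of $\R^2$ in an $\mathcal H^2$-null set. For $d=2$ this means that $N$ is null.

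\begin{theorem}\label{T:opt}
Let $\RHO\in\SP_2(\R^d)$ have a positive density on a convex domain $\Omega$.
\begin{enumerate}
\item Let $d=2$ and $\nu\in\SP_2(\R^2)$. Then the optimal plan is the only element of $\MON(\RHO,\nu)$ if and only if $\nu$ is singular. Otherwise this set is uncountable.
\item Let $d\ge2$, and let $\nu\in\SP_2(\R^d)$ be concentrated on a purely $2$-unrectifiable set. Then the optimal plan is the only element of $\MON(\RHO,\nu)$.
\item Let $d\ge3$, let $\Omega$ be bounded, and let $\Omega'$ be a bounded convex domain. In the space of probability densities in $L^1(\Omega')$ there is a dense $G_\delta$ set of $g$ such that $g>0$ a.e.\ in $\Omega'$ and the optimal plan is the only element of $\MON(\RHO,g\,dy)$.
\end{enumerate}
\end{theorem}

\section{A monotone plan is determined by its marginals and its curl.}\label{S:unique}

In this section we prove the uniqueness statement on which Theorem \ref{T:main} rests. It is needed in the existence proof as well.

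\begin{proposition}\label{P:unique}
Let $\gamma_0,\gamma_1\in\MON(\mu,\nu)$ be supported in maximal monotone sets $A_0,A_1$. Let $\Omega\subset\Omega_{A_0}\cap\Omega_{A_1}$ be a convex domain with $\mu(\Omega)=1$, and suppose that $\CURL u_0=\CURL u_1$ in $\Omega$. Assume that either
\begin{itemize}
\item[(a)] $\mu$ is absolutely continuous, or
\item[(b)] $d=2$ and $\nu$ is absolutely continuous.
\end{itemize}
Then $\gamma_0=\gamma_1$.
\end{proposition}

\begin{proof}
Since $\Omega$ is convex, $u_1-u_0=\nabla\psi$ a.e.\ for a locally Lipschitz function $\psi$ on $\Omega$.

\emph{Step 1: a comparison inequality.} Let $a_0,a_1\in\Omega$, and set $e=a_1-a_0$ and $a_s=a_0+se$. The intervals $\{\langle p,e\rangle\colon p\in A_i(a_s)\}$ are ordered increasingly in $s$. For all but countably many $s\in[0,1]$ they therefore reduce to a single number $h_i(s)$. For a.e.\ small $z$,
$$
\psi(a_1+z)-\psi(a_0+z)=\int_0^1\langle(u_1-u_0)(a_s+z),e\rangle\,ds.
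$$
Let $z\to0$. Since $A_0$ and $A_1$ are closed and locally bounded, we get
$$
\psi(a_1)-\psi(a_0)=\int_0^1(h_1-h_0)\,ds.
$$
For $p_0\in A_0(a_0)$ and $p_1\in A_1(a_1)$, monotonicity gives $h_0\ge\langle p_0,e\rangle$ and $h_1\le\langle p_1,e\rangle$. Thus
\begin{equation}\label{E:comp}
\psi(a_1)-\psi(a_0)\le\langle p_1-p_0,a_1-a_0\rangle,
\end{equation}
and equality forces $h_i=\langle p_i,e\rangle$ a.e.\ for $i=0,1$.

Let $D\subset\Omega$ be the set where both $A_0$ and $A_1$ are differentiable. Let $x\in D$, and use \eqref{E:comp} once with $a_0=x$ and once with $a_1=x$. This shows that $\psi$ is differentiable at $x$, with $\nabla\psi(x)=u_1(x)-u_0(x)$.

\emph{Step 2: equality holds almost surely.} By the gluing lemma \cite[Lemma 5.3.2]{AGS} there are random points $x_0,x_1,y$ such that $(x_i,y)$ has law $\gamma_i$. Since $x_0$ and $x_1$ have the same law, every real Borel function $H$ satisfies
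\begin{equation}\label{E:recur}
H(x_1)\le H(x_0)\ \text{ a.s.}\quad\Longrightarrow\quad H(x_1)=H(x_0)\ \text{ a.s.}
\end{equation}
To see this, compare the expectations of $\arctan H(x_0)$ and $\arctan H(x_1)$. Now \eqref{E:comp} with $p_0=p_1=y$ gives $\psi(x_1)\le\psi(x_0)$, and so equality holds a.s.

Set $e=x_1-x_0$ and work on the event $\{e\ne0\}$. By the equality case, $h_0=h_1=\langle y,e\rangle$ a.e. Letting $s\to1$ for $A_0$ and $s\to0$ for $A_1$, we find vectors $b_0,b_1$ with
\begin{equation}\label{E:b}
y-b_1\in A_0(x_1),\qquad y+b_0\in A_1(x_0),\qquad\langle b_0,e\rangle=\langle b_1,e\rangle=0.
\end{equation}

We claim that $x_0,x_1\in D$ a.s.\ on this event. In case (a) this is clear. In case (b), both $A_0^{-1}$ and $A_1^{-1}$ are a.s.\ differentiable at $y$. Apply Lemma \ref{L:null} to the points $(y,x_0)$, $(y-b_1,x_1)$ of $A_0^{-1}$, and to the points $(y,x_1)$, $(y+b_0,x_0)$ of $A_1^{-1}$. Since $e\neq0$, we obtain $y\in\Sigma_{A_i^{-1}}$ for $i=0,1$, and also $b_1\ne0$. By Lemma \ref{L:jac}, the set of points of $\Sigma_{A_i^{-1}}$ that $v_i$ maps into the null set $\Omega\setminus D$ is null, hence $\nu$-null. As $x_i=v_i(y)$, the claim follows.

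\emph{Step 3: conclusion.} We remain on the event $\{e\ne0\}$. Since $x_0,x_1\in D$, \eqref{E:b} says that $b_i=\nabla\psi(x_i)$. Let $M_i=\nabla u_i(x_i)$. By Lemma \ref{L:null} and \eqref{E:b},
$$
M_0^Te=b_1,\qquad M_1^Te=b_0.
$$
By \eqref{E:comp}, the function
$$
z\longmapsto\langle u_1(x_1+z)-u_0(x_0+z),e\rangle-\psi(x_1+z)+\psi(x_0+z)
$$
is nonnegative near $z=0$, where it vanishes. Its gradient there is $(M_1-M_0)^Te-b_1+b_0=2(b_0-b_1)$. Hence $b_0=b_1=:b$.

Define $H=\langle u_0,\nabla\psi\rangle$ on $D$ and $H=0$ elsewhere. On $\{e\neq0\}$ we have $H(x_0)=\langle y,b\rangle$ and $H(x_1)=\langle y-b,b\rangle=H(x_0)-|b|^2$. On $\{e=0\}$ we have $H(x_1)=H(x_0)$. By \eqref{E:recur}, $b=0$ a.s.\ on $\{e\ne0\}$.

In case (b) we saw that $b\ne0$ on this event, so $x_0=x_1$ a.s. In case (a) we obtain $u_1(x_0)=y=u_0(x_0)$ a.s., whether or not $e=0$. In both cases $\gamma_0=\gamma_1$.
\end{proof}

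\section{The twist can be prescribed.}\label{S:exist}

In this section $d=2$. We first solve a smooth periodic problem. We then pass to rough data on a square, and finally to arbitrary marginals. Averages are taken over the torus $\R^2/(2\Z)^2$, to which the word ``periodic'' refers.

\begin{lemma}\label{L:torus}
Let $w$ be a smooth periodic vector field and $\omega=\frac12\CURL w$. Let $\kappa>0$ be smooth and periodic, with $\fint(\kappa+\omega^2)=1$. Then there is a smooth periodic function $\varphi$, unique up to a constant, such that $u=\ID+w+\nabla\varphi$ satisfies
$$
(\nabla u)^\SYM>0,\qquad\det\nabla u=\kappa+\omega^2.
$$
\end{lemma}

\begin{proof}
Put $S=I+(\nabla w)^\SYM$. By \eqref{E:det}, we must solve $\det(S+\nabla^2\varphi)=\kappa$ with $S+\nabla^2\varphi>0$. We shall use that the determinant is a null Lagrangian:
\begin{equation}\label{E:nullL}
\fint\det\nabla z=\det M\qquad\text{if $z(x)-Mx$ is smooth and periodic.}
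\end{equation}

\emph{Step 1: there is a smooth periodic $\varphi^0$ with $S^0:=S+\nabla^2\varphi^0>0$.} Suppose not. Then the affine space $\{S+\nabla^2\varphi\}$ misses the open convex cone of continuous positive definite matrix fields on the torus. By the Hahn--Banach theorem there is a nonzero measure $\sigma$, with values in the positive semidefinite matrices, such that
\begin{equation}\label{E:HB}
\sum_{j,k}\partial_j\partial_k\sigma_{jk}=0,\qquad\int S:d\sigma\le0.
\end{equation}

Let $\sigma^\varepsilon$ be a mollification of $\sigma$, and let $P=\COF\sigma^\varepsilon$. Then $P\ge0$, and its average $\bar P$ is independent of $\varepsilon$ and has positive trace. For each frequency $k\ne0$, the first relation in \eqref{E:HB} says that $(k^\perp)^T\hat P(k)k^\perp=0$. Hence $\hat P(k)=(a_k\otimes k)^\SYM$ for a vector $a_k$ with $|a_k||k|\le2|\hat P(k)|$. Summing the Fourier series, we get $P=(\nabla z)^\SYM$ with $z(x)-\bar Px$ smooth and periodic.

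Let $\xi=\frac12\CURL z$. By \eqref{E:det} and \eqref{E:nullL},
$$
\fint\xi^2\le\det\bar P\le\tfrac14(\TR\bar P)^2.
$$
Now apply \eqref{E:det} and \eqref{E:nullL} to $z+t(\ID+w)$ and compare the coefficients of $t$. This gives $\fint(\sigma^\varepsilon:S+2\xi\omega)=\TR\bar P$. By the Cauchy--Schwarz inequality,
$$
\fint\sigma^\varepsilon:S\ge\TR\bar P\,\Big(1-\Big(\fint\omega^2\Big)^{1/2}\Big).
$$
The right-hand side is positive and independent of $\varepsilon$. This contradicts \eqref{E:HB}.

\emph{Step 2: solution of the equation.} Consider the complex torus with coordinates $x+ix'$, where $x,x'\in\R^2/(2\Z)^2$. Apply Theorem \ref{T:TW} with
$$
h_{j\bar k}=\tfrac14S^0_{jk}(x),\qquad F=\log\big(\kappa(x)/\det S^0(x)\big).
$$
The data are invariant under translations in $x'$. By uniqueness $\phi$ depends only on $x$, so $\phi_{j\bar k}=\frac14\partial_j\partial_k\phi$. Thus $\varphi=\varphi^0+\phi$ satisfies $S+\nabla^2\varphi>0$ and $\det(S+\nabla^2\varphi)=e^b\kappa$. By \eqref{E:det} and \eqref{E:nullL}, $\fint(e^b\kappa+\omega^2)=1$, and so $b=0$. Uniqueness is contained in Theorem \ref{T:TW}.
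\end{proof}

\begin{lemma}\label{L:square}
Let $Q$ be an open square with sides parallel to the axes. Let $J\in L^1(Q)$ be positive a.e., with $\int_QJ=|Q|$, and let $\omega$ be a Borel function with $\omega^2\le J$. Then there is exactly one $u\in\KK(Q,Q)$ with
\begin{equation}\label{E:square}
u\#(J\,dx)=1_Q\,dy,\qquad\CURL u=2\omega\quad\text{in }Q.
\end{equation}
It depends continuously on $(J,\omega)\in L^1(Q)\times L^2(Q)$.
\end{lemma}

\begin{proof}
Uniqueness follows from Proposition \ref{P:unique}(a). Both equations in \eqref{E:square} pass to the limit when $J_n\to J$ in $L^1$, $\omega_n\to\omega$ in $L^2$, and $u_n\to u$ a.e. As $\KK(Q,Q)$ is compact, this proves the continuous dependence. It also reduces existence to a dense set of data.

By translation and scaling we take $Q=(0,1)^2$. We may assume that $\omega\in C_c^\infty(Q)$ and that $\kappa:=J-\omega^2$ is smooth, positive, and constant near $\partial Q$. Indeed, we can approximate $\omega$ in $L^2$ and $\kappa$ in $L^1$ by such functions, and then restore the condition $\int_QJ=1$ by passing to $(c\omega,c^2\kappa)$ with $c$ close to $1$.

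Extend $\omega$ to be odd, and $\kappa$ to be even, in each variable, and then extend both periodically. Let $\chi$ be the periodic solution of $\Delta\chi=2\omega$ with zero average, and let $w=(-\partial_2\chi,\partial_1\chi)$. Then $\CURL w=2\omega$, and $w$ commutes with the reflections in the two axes.

Let $u=\ID+w+\nabla\varphi$ be given by Lemma \ref{L:torus}. By uniqueness, $\varphi$ is even in each variable. Thus $u_i-x_i$ is odd and $2$-periodic in $x_i$, so it vanishes for $x_i\in\{0,1\}$. Since $\partial_iu_i>0$, we have $0<u_i<1$ exactly when $0<x_i<1$. The map $u$ is smooth and $(\nabla u)^\SYM$ is uniformly positive definite, so $u$ is a monotone diffeomorphism of $\R^2$. It therefore maps $Q$ onto $Q$, with Jacobian $J$ and curl $2\omega$.
\end{proof}

\begin{lemma}\label{L:fixed}
Let $Q$ be as above. Let $f\in L^1(Q)$ and $g\in C(\overline Q)$ be positive probability densities. Let $\alpha$ be Borel on $Q$ and $\beta$ continuous on $\overline Q$, both with values in $[-1,1]$. Then there is $u\in\KK(Q,Q)$ that satisfies \eqref{E:square} with
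$$
J=f/g(u),\qquad\omega=\alpha\,\beta(u)\sqrt J.
$$
In particular $u\#(f\,dx)=g\,dy$.
\end{lemma}

\begin{proof}
For $z\in\KK(Q,Q)$ let $J_z=c_zf/g(z)$, where the constant $c_z$ makes $\int_QJ_z=|Q|$. Let $\omega_z=\alpha\,\beta(z)\sqrt{J_z}$, and let $T(z)$ be the map that Lemma \ref{L:square} assigns to $(J_z,\omega_z)$. By dominated convergence, $(J_z,\omega_z)$ depends continuously on $z$. So $T$ is a continuous map of the compact convex set $\KK(Q,Q)$ into itself, and it has a fixed point $u$ by Schauder's theorem. Multiplying the first equation of \eqref{E:square} by $g$ gives $u\#(c_uf\,dx)=g\,dy$. Hence $c_u=1$.
\end{proof}

\begin{proposition}\label{P:exist}
Statement \textup{(i)} of Theorem \ref{T:main} holds.
\end{proposition}

\begin{proof}
\emph{Step 1: approximation.} Let $f,g,\mu^s,\nu^s,X,Y$ be as in Section \ref{S:prel}. Let $Q_n=(-n,n)^2$, and let $\eta_n$ be the centred Gaussian of variance $1/n$. Let $f_n$ and $g_n$ be the normalized restrictions of $\mu*\eta_n$ and $\nu*\eta_n$ to $\overline{Q_n}$, and let $\beta_n=\beta*\eta_n$. Then $f_n\,dx\to\mu$ and $g_n\,dy\to\nu$ narrowly, and $\beta_n\to\beta$ in $L^2_{\mathrm{loc}}$. The mollified absolutely continuous parts converge in $L^1$, and the mollified singular parts converge narrowly. So for every compact set $C$,
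\begin{equation}\label{E:approx}
\limsup_{n\to\infty}\int_C|f_n-f|\le\mu^s(C),\qquad\limsup_{n\to\infty}\int_C|g_n-g|\le\nu^s(C).
\end{equation}

Let $u_n$ and $J_n=f_n/g_n(u_n)$ be given by Lemma \ref{L:fixed} for the data $f_n,g_n,\alpha,\beta_n$ on $Q_n$. Set $\gamma_n=(\ID,u_n)\#(f_n\,dx)$, and let $A_n\supset\SPT\gamma_n$ be maximal monotone. After a change on a null set, $u_n$ is a selection of $A_n$ on $Q_n$. The plans $\gamma_n$ are tight, so along a subsequence $\gamma_n\to\gamma$ narrowly and $A_n\to A$. Then $\SPT\gamma\subset A$ and $\gamma\in\MON(\mu,\nu)$. By Lemma \ref{L:jac}, it remains to prove that
\begin{equation}\label{E:goal}
\CURL u=2\alpha\,\beta(u)\sqrt{\det\nabla u}\qquad\text{a.e.\ in }\Sigma_A\cap\{f>0\}.
\end{equation}

\emph{Step 2: strong convergence of the Jacobians.} By Lusin's theorem and Lemma \ref{L:jac}, almost all of $\Sigma_A\cap\{f>0\}$ is covered by countably many compact subsets $K$ with the following properties:
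\begin{itemize}
\item $K\subset X$ and $L:=u(K)\subset Y$;
\item $f=g(u)\det\nabla u$ everywhere on $K$;
\item $g\circ u$ and $\beta\circ u$ are continuous on $K$.
\end{itemize}
Fix such a set $K$. The map $u\colon K\to L$ is a homeomorphism. Hence there are bounded continuous functions $\tilde g$ and $\tilde\beta$ on $\R^2$, with $\inf\tilde g>0$, that agree with $g$ and $\beta$ on $L$.

Let $L_\delta$ be the closed $\delta$-neighbourhood of $L$. By Theorem \ref{T:facts}(iv), $u_n\to u$ uniformly on $K$, so $u_n(K)\subset L_\delta$ for large $n$. Put $\Phi_n=|g_n-\tilde g|+|\beta_n-\tilde\beta|^2$. By \eqref{E:square} and \eqref{E:approx},
\begin{align*}
\limsup_{n\to\infty}\int_K\Phi_n(u_n)J_n\,dx&\le\limsup_{n\to\infty}\int_{L_\delta}\Phi_n\,dy\\
&\le\nu^s(L_\delta)+\int_{L_\delta\setminus L}\big(|g-\tilde g|+|\beta-\tilde\beta|^2\big)\,dy.
\end{align*}
The right-hand side tends to $0$ as $\delta\to0$. Since $g_n(u_n)J_n=f_n$, this means that
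$$
f_n-\tilde g(u_n)J_n\to0\ \text{ in }L^1(K),\qquad(\beta_n-\tilde\beta)(u_n)\sqrt{J_n}\to0\ \text{ in }L^2(K).
$$

By \eqref{E:approx} we also have $f_n\to f$ in $L^1(K)$. Moreover $\tilde g(u_n)\to g(u)$ and $\tilde\beta(u_n)\to\beta(u)$ uniformly on $K$. Therefore $J_n\to f/g(u)=\det\nabla u$ in $L^1(K)$, and
$$
\CURL u_n=2\alpha\,\beta_n(u_n)\sqrt{J_n}\longrightarrow2\alpha\,\beta(u)\sqrt{\det\nabla u}\qquad\text{in }L^2(K).
$$
By Lemma \ref{L:curl} the weak limit is $\CURL u$. This proves \eqref{E:goal}.
\end{proof}

\section{Marginals that force a monotone plan to be optimal.}\label{S:rigid}

Throughout this section $\RHO\in\SP_2(\R^d)$ has a positive density on a convex domain $\Omega$. If $\gamma\in C_\RHO$ and $A\supset\SPT\gamma$ is maximal monotone, then $\Omega\subset\Omega_A$ by Theorem \ref{T:facts}(ii). A monotone map with zero curl on $\Omega$ is the gradient of a convex function. Hence
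\begin{equation}\label{E:crit}
\CURL u=0\text{ a.e.\ in }\Omega\quad\Longrightarrow\quad\gamma\text{ is optimal}.
\end{equation}
Here we have used that the curl has no singular part (Lemma \ref{L:curl}).

\begin{lemma}\label{L:unrect}
If $N$ is purely $2$-unrectifiable, then $\CURL u=0$ a.e.\ in $u^{-1}(N)$.
\end{lemma}

\begin{proof}
Suppose not. Then there are indices $i,j$ and a compact set $E\subset u^{-1}(N)$ of positive measure on which $A$ is differentiable, $u$ is Lipschitz, and $\CURL_{ij}u\ne0$. By \eqref{E:det}, the principal minor of $\nabla u$ with indices $i,j$ is positive on $E$. Choose a plane $\Pi$ parallel to $e_i$ and $e_j$ with $\mathcal H^2(E\cap\Pi)>0$. The area formula gives $\mathcal H^2(u(E\cap\Pi))>0$. But $u(E\cap\Pi)$ lies both in $N$ and in a Lipschitz image of $\R^2$, a contradiction.
\end{proof}

For $d\ge3$ the curl obeys a conservation law. Its weak limit therefore vanishes as soon as it vanishes on thin walls around the cells of finer and finer grids. This can be enforced by a change of the target that is small in $L^1$.

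\begin{proposition}\label{P:generic}
Statement \textup{(iii)} of Theorem \ref{T:opt} holds.
\end{proposition}

\begin{proof}
For a probability measure $\nu$ on $\overline{\Omega'}$ let
$$
\mathcal M(\nu)=\{u\in\KK(\Omega,\Omega')\colon u\#\RHO=\nu\},\qquad\delta(\nu)=\DIAM_{L^1(\Omega)}\mathcal M(\nu).
$$
The set $\KK(\Omega,\Omega')$ is compact and $u\mapsto u\#\RHO$ is continuous. So $\delta$ is upper semicontinuous for narrow convergence.

In the complete metric space of probability densities in $L^1(\Omega')$, the sets
$$
\{g\colon\delta(g\,dy)<\varepsilon\}\qquad\text{and}\qquad\{g\colon|\{g=0\}\cap\Omega'|<\varepsilon\}
$$
are open. The second contains the positive densities, which are dense. By Baire's theorem it suffices to approximate a given positive density $g$ by elements of the first set. Let $\nu=g\,dy$.

\emph{Step 1: walls without curl.} Let $U_h$ be the open $h^2$-neighbourhood of the union of the hyperplanes $\{y_i\in h\Z\}$, $i=1,\dots,d$. Then $\nu(U_h)\to0$ as $h\to0$. Let
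$$
\mathcal M_h=\{u\in\mathcal M(\nu)\colon\CURL u=0\text{ a.e.\ in }u^{-1}(U_h)\}.
$$
We claim that $\DIAM\mathcal M_h\to0$.

Take a sequence $h\to0$ and maps $u_h\in\mathcal M_h$, with inverse maps $v_h\in\KK(\Omega',\Omega)$. Along a subsequence, $u_h\to u$ and $v_h\to v$ in $L^1$, and $(\ID,u)\#\RHO=(v,\ID)\#\nu$. It suffices to show that this plan is the optimal one.

Let $W_{ij}=\CURL_{ij}v_h$. By Lemma \ref{L:jac}, for a.e.\ $y\in U_h\cap\Omega'$ the matrix $\nabla v_h(y)$ is the inverse of a symmetric matrix. So $W=0$ a.e.\ in $U_h\cap\Omega'$. Given $i\ne j$, choose a third index $k$; this is where we use $d\ge3$. In the sense of distributions,
$$
\partial_kW_{ij}+\partial_iW_{jk}+\partial_jW_{ki}=0.
$$
Let $C\subset\Omega'$ be a closed cube of the grid. Test this identity with $y_k\chi(y)$, where $\chi$ is smooth, is supported in the interior of $C$, and equals $1$ near $C\setminus U_h$. The result is $\int_CW_{ij}\,dy=0$.

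By the estimate in Lemma \ref{L:curl}, $W$ is bounded in $L^2_{\mathrm{loc}}(\Omega')$ uniformly in $h$. Summing over the cubes gives $\int\phi\,W_{ij}\,dy=O(h)$ for each $\phi\in C_c^\infty(\Omega')$. Hence $\CURL v=0$ in $\Omega'$. By \eqref{E:crit}, with the marginals exchanged, the limit plan is optimal. This proves the claim.

\emph{Step 2: building the walls.} Fix $h$ so small that $\DIAM\mathcal M_h<\varepsilon$. Choose measures $\lambda_n$ of mass $\nu(U_h)$, with finite support in $\Omega'$, that converge narrowly to $g1_{U_h}dy$. Set
$$
\nu_n=g1_{\Omega'\setminus U_h}\,dy+\lambda_n.
$$
Suppose that $u_n\in\mathcal M(\nu_n)$ and that $u_n\to u$ a.e.\ along a subsequence. Then $u\in\mathcal M(\nu)$. Up to a null set, $u_n$ takes finitely many values on $u_n^{-1}(U_h)$, so $\nabla u_n=0$ a.e.\ there. Thus $\phi(u_n)\CURL u_n=0$ for every $\phi\in C_c(U_h)$. The first factor converges boundedly a.e., and the second converges weakly in $L^2_{\mathrm{loc}}(\Omega)$. Hence $\phi(u)\CURL u=0$ for all such $\phi$, that is, $u\in\mathcal M_h$.

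By compactness, $\limsup_n\delta(\nu_n)\le\DIAM\mathcal M_h<\varepsilon$. Fix $n$ with $\delta(\nu_n)<\varepsilon$, and spread each atom of $\lambda_n$ uniformly over a small ball in $\Omega'$. If the balls are small enough, the resulting density $g'$ satisfies $\delta(g'\,dy)<\varepsilon$, by upper semicontinuity. Finally $\|g'-g\|_{L^1}\le2\nu(U_h)$, which is as small as we wish.
\end{proof}

\section{Characterization of the monotone plans.}\label{S:char}

For a uniform first marginal, the function $\zeta_\gamma$ determines the curl of the inverse map on the whole plane. This allows us to combine existence and uniqueness.

\begin{lemma}\label{L:zeta}
Let $\RHO$ be the uniform probability measure on a bounded convex domain $\Omega\subset\R^2$, and let $\gamma\in C_\RHO$. Let $A\subset\overline\Omega\times\R^2$ be a maximal monotone set containing $\SPT\gamma$. Then $v$ is defined on $\R^2$, and
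$$
\CURL v=-2\sqrt{|\Omega|}\,\zeta_\gamma\qquad\text{in }\R^2.
$$
\end{lemma}

\begin{proof}
By Theorem \ref{T:facts}(i), $\DOM A^{-1}=\R^2$. We apply Lemma \ref{L:jac} with the variables exchanged, and with $f=1_{\overline\Omega}/|\Omega|$. Since $v$ takes values in $\overline\Omega$, we get $\det\nabla v=|\Omega|g$ a.e.\ in $\Sigma_{A^{-1}}$. On this set the claim is therefore \eqref{E:twist}.

The second marginal of $\gamma^r$ equals both $g\,dy$ and $g1_{\Sigma_{A^{-1}}}dy$. So $g=0$, and hence $\zeta_\gamma=0$, a.e.\ outside $\Sigma_{A^{-1}}$. There we also have $\det\nabla v=0$ a.e., and thus $\CURL v=0$ by \eqref{E:det}. By Lemma \ref{L:curl} the identity holds in the sense of distributions as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Statement (i) is Proposition \ref{P:exist}.

(ii) Let $(\nu,\zeta)\in\mathscr D$, so that $\zeta^2\le g$ a.e. Apply (i) with $\alpha=1$ and with $\beta=\zeta/\sqrt g$ on $\{g>0\}$. This gives $\gamma\in\MON(\RHO,\nu)$ with $\zeta_\gamma=\zeta$, so the map is onto.

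Suppose that $\gamma_0$ and $\gamma_1$ have the same image. Choose maximal monotone sets $A_i\subset\overline\Omega\times\R^2$ containing their supports. By Lemma \ref{L:zeta}, $\CURL v_0=\CURL v_1$ in $\R^2$. Proposition \ref{P:unique}(b), applied to $A_0^{-1}$ and $A_1^{-1}$ on the domain $\R^2$, gives $\gamma_0=\gamma_1$. The optimal plan with second marginal $\nu$ is induced by a gradient and so has $\zeta_\gamma=0$. By injectivity no other plan in $\MON(\RHO,\nu)$ has this property.

Next let $\gamma_n\to\gamma$ with respect to $\WAS_\RHO$. Then the second marginals converge in $\WAS_2$. Choose maximal monotone sets $A_n\subset\overline\Omega\times\R^2$ containing $\SPT\gamma_n$. Every subsequence has a further subsequence along which $A_n\to A$, and then $\SPT\gamma\subset A\subset\overline\Omega\times\R^2$. Lemmas \ref{L:curl} and \ref{L:zeta}, together with $\|\zeta_{\gamma_n}\|_{L^2}\le1$, give $\zeta_{\gamma_n}\rightharpoonup\zeta_\gamma$ in $L^2(\R^2)$. So the map is continuous.

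Finally let $\gamma_n\in C_\RHO$ have images $(\nu_n,\zeta_n)\to(\nu,\zeta)$ in $\mathscr D$. Every subsequence has a further subsequence along which $\gamma_n\to\gamma$ narrowly and $A_n\to A$. Then $\gamma\in\MON(\RHO,\nu)$ and $u_n\to u$ a.e.\ in $\Omega$. The second moments of $\nu_n$ converge to that of $\nu$, so $u_n\to u$ in $L^2(\RHO)$. By continuity, $\gamma$ is the preimage of $(\nu,\zeta)$. So the inverse map is continuous.

(iii) Both marginals are absolutely continuous, so $\gamma^r=\gamma$ for every monotone plan. By \eqref{E:jac}, its map satisfies $g(u)>0$ and $\det\nabla u=f/g(u)$ a.e.\ in $\Omega$. Statement (i), with $\alpha=\omega\sqrt{\Lambda/f}$ on $\{f>0\}$ and $\beta=\sqrt{g/\Lambda}$, gives a map with $\CURL u=2\omega$. It is unique by Proposition \ref{P:unique}(a). If $g$ takes only the values $0$ and $\Lambda$, then every monotone map with $u\#\RHO=\nu$ has $\det\nabla u=f/\Lambda$. By \eqref{E:det}, it satisfies $(\frac12\CURL u)^2\le f/\Lambda$.
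\end{proof}

\begin{proof}[Proof of Theorem \ref{T:opt}]
Statement (ii) follows from Lemma \ref{L:unrect} and \eqref{E:crit}. Statement (iii) is Proposition \ref{P:generic}.

In (i), the case of singular $\nu$ is contained in (ii). If $\nu$ is not singular, then every $\gamma\in\MON(\RHO,\nu)$ has $\gamma^r\ne0$, because the second marginal of $\gamma^r$ is $g\,dy$. For each $c\in[-1,1]$, Theorem \ref{T:main}(i) provides a plan with constant twist $c$. These plans are pairwise different.
\end{proof}

\begin{remark}
For $d\ge3$ both implications in Theorem \ref{T:opt}(i) fail. One fails by Theorem \ref{T:opt}(iii). For the other, let $\nu$ have a density with respect to $\mathcal H^2$ on the plane $\R^2\times\{0\}$, so that $\nu$ is singular. By Theorem \ref{T:main}(i) there are uncountably many monotone maps $u'$ that push the projection of $\RHO$ on this plane forward to $\nu$. Each gives a monotone map $x\mapsto(u'(x_1,x_2),0)$ that pushes $\RHO$ forward to $\nu$.
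\end{remark}

\begin{remark}
By Theorem \ref{T:main}(i), the map $\gamma\mapsto(\pi^2\#\gamma,\zeta_\gamma)$ sends $C_\RHO$ onto $\mathscr D$ for every absolutely continuous $\RHO\in\SP_2(\R^2)$. We have proved that it is injective only when $\RHO$ is uniform on a convex domain. For other positive densities on a convex domain, Proposition \ref{P:unique}(a) shows that $\gamma$ is determined by $\pi^2\#\gamma$ and $\CURL u$. We do not know whether Theorem \ref{T:opt}(iii) has an analogue for continuous positive densities.
\end{remark}

\end{document}
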